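# Tree-CORE: Near-Optimal Communication for Distributed Convex Optimization by Common Random Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Random Reconstruction (CORE) compresses a gradient by projecting it on shared Gaussian vectors. Yue et al. proved that it minimizes a $\mu$-strongly convex function whose Hessians are dominated by an unknown matrix $A$ with $O(\mathrm{tr}(A)\mu^{-1}\log\frac1\epsilon)$ communicated floats. Later accelerated methods need $O(\sqrt{d\,\mathrm{tr}(A)/\mu}\,\log\frac1\epsilon)$. We propose Tree-CORE, which compresses dyadic sums of gradients at different resolutions. Under the same assumptions it needs
$$O\Big(\frac{\mathrm{tr}(A^{1/2})}{\sqrt\mu}\,\log^2(2\kappa)\,\log\frac1\epsilon\Big)$$
floats and $O(\sqrt\kappa\log\frac1\epsilon)$ rounds, where $\kappa$ is the condition number. The objective need not be quadratic, and domination can be replaced by a pointwise spectral bound. In high dimension and at high accuracy, we prove that every randomized protocol with linear messages needs $\Omega(\mathrm{tr}(A^{1/2})\mu^{-1/2}\log\frac1\epsilon)$ floats. For quadratics we also give a sharper upper bound, valid in every dimension.

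## 1 Introduction

In distributed learning, $n$ machines cooperate to solve
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only machine $i$ has access to $f_i$. Each machine sends $d$ floats whenever a gradient is averaged, so communication is often the **bottleneck**.

Yue et al. [1] showed that this cost can be governed by the Hessian spectrum instead of the dimension. Their main theorem [1, Theorem 4.2] concerns $\mu I\preceq\nabla^2f\preceq A$. It shows that gradient descent with CORE reaches accuracy $\epsilon$ with $O(\mathrm{tr}(A)\mu^{-1}\log\frac1\epsilon)$ floats. The machines need not know the eigenvectors of $A$, which could take order $d^2$ floats to share.

This bound charges $\lambda/\mu$ for each eigenvalue $\lambda$ of $A$. Acceleration suggests a charge of $\sqrt{\lambda/\mu}$, but momentum also accumulates compression noise. In this paper we attain the charge $\sqrt{\lambda/\mu}$ for general convex objectives, up to logarithmic factors. We also show that linear messages cannot do better in high dimension.

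### 1.1 Related Work

**Gradient compression.** Flynn et al. [9] give spectrum-dependent rates for several linear compressors. Akiyama [6] obtains the unaccelerated trace rate for Gaussian directions under a pointwise trace bound, and our Lemma 3.1 is a convex counterpart of that descent estimate. Methods such as ADIANA [8] use independent compressors on different machines and gain from large $n$. Their per-machine bounds are not comparable with the ones studied here.

**Random sketching and acceleration.** The best accelerated bound we know for rotation-invariant sketches on this class is $O(\sqrt{d\,\mathrm{tr}(A)/\mu}\log\frac1\epsilon)$, due to Omiya, Poirion and Takeda [2]. Accelerated coordinate methods [3, 4] need $O(\sum_i\sqrt{A_{ii}/\mu}\log\frac1\epsilon)$ floats. This equals our target if an eigenbasis of $A$ is public, but it equals the bound of [2] when $A$ has constant diagonal.

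**Quadratic objectives.** For quadratics, [1, Theorem A.1] states the bound $\tilde O(\mathrm{tr}(A^{1/2})/\sqrt\mu)$ for a momentum method, CORE-AGD, following [5]. The target rate is therefore theirs. That theorem is false as stated, however, and Appendix E gives a counterexample. Related limits of stochastic momentum appear in [23]. Yarotsky [7] accelerates stochastic gradient descent on quadratics with power-law spectra by using slowly decaying memory. This idea motivated our age-dependent weights.

**Lower bounds.** For exact function values, Wu et al. [11] prove a deterministic $\Omega(d\sqrt\kappa)$ bound in high dimension. Dorn et al. [10] prove a randomized $\Omega(d\min\{d,\sqrt\kappa\})$ bound. They leave open the joint dependence on $\kappa$ and the accuracy.

**Borrowed techniques.** Our method builds on the dual-averaging form of Nesterov's acceleration [13]. Tree aggregation comes from differential privacy [14, 15]. The pull toward earlier iterates resembles Katyusha [16], and combining convexity inequalities at many time lags goes back to Zames and Falb [17]. The lower bound conditions a Gaussian matrix on adaptive queries, as in [12]. It also factorizes a matrix polynomial that has the form of the Bethe Hessian [19].

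### 1.2 Contributions

Following [1], let $r_{1/2}(f)=\sup_x\mathrm{tr}\big((\nabla^2f(x))^{1/2}\big)$. Our contributions are as follows.

**(A)** Tree-CORE needs $\tilde O(r_{1/2}(f)/\sqrt\mu)$ floats for every $C^2$ smooth strongly convex $f$. It uses as many rounds as uncompressed accelerated gradient descent, up to a constant (Theorem 4.2).

**(B)** In high dimension and at high accuracy, linear protocols need $\Omega(\mathrm{tr}(A^{1/2})\mu^{-1/2}\log\frac1\epsilon)$ floats for each $A\succeq2\mu I$ (Theorem 5.1). The gap to the upper bound is $O(\log^2\kappa)$. It is constant if the eigenvalues of $A$ occupy a bounded number of dyadic scales.

**(C)** For quadratics, $\tilde O(\max_i i\min\{i,\sqrt{\lambda_i/\mu}\})$ floats suffice (Theorem A.1). This can be polynomially smaller than even the bound stated for CORE-AGD.

**Table 1.** Total floats for $\mu I\preceq\nabla^2f\preceq A$, without logarithmic factors. In the example, $\lambda_i=i^{-2}$, $\mu=d^{-2}$, and $A$ has constant diagonal.

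| Method | Total floats | Example |
|---|---|---|
| Uncompressed acceleration | $d\sqrt\kappa$ | $d^2$ |
| CORE-GD [1] | $\mathrm{tr}(A)/\mu$ | $d^2$ |
| Coordinate methods [3, 4] | $\sum_i\sqrt{A_{ii}/\mu}$ | $d^{3/2}$ |
| RS-NAG [2] | $\sqrt{d\,\mathrm{tr}(A)/\mu}$ | $d^{3/2}$ |
| **Tree-CORE** | $\mathrm{tr}(A^{1/2})/\sqrt\mu$ | $d$ |

The last expression never exceeds any of the others.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\lambda_i=\lambda_i(A)$. Constants in $O$ and $\Omega$ are absolute, and $\tilde O$ also hides logarithms.

## 2 Preliminary

**Assumption 2.1.** Each $f_i$ is differentiable. Their average $f$ is $C^2$, attains its minimum $f^*$, and satisfies $0\preceq\nabla^2f\preceq LI$.

If $\nabla^2f\succeq\mu I$ with $\mu>0$, we call $f$ *$\mu$-strongly convex* and set $\kappa=L/\mu$.

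**Definition 2.2 (Hessian domination).** The function $f$ is *$A$-dominated* if $\nabla^2f(x)\preceq A$ for all $x$. In that case we take $L=\|A\|$. Let $\chi(A)$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain an eigenvalue of $A$. In the strongly convex case, $\chi(A)\le2+\log_2\kappa$.

**Definition 2.3 (Effective dimension).** For $\eta>0$, let
$$d_f(\eta)=\sup_x\sum_{i=1}^d\frac{\eta\lambda_i(\nabla^2f(x))}{1+\eta\lambda_i(\nabla^2f(x))}.$$
For quadratics this is the effective dimension of ridge regression [18]. Since $u/(1+u)\le\sqrt u/2$, we have $d_f(\eta)\le\frac12\sqrt\eta\,r_{1/2}(f)$.

**Definition 2.4 (Communication).** The machines share random numbers. In one round, each machine sends $m$ real numbers and receives their $m$ averages over the machines. This costs $m$ *floats*. A quantity is *public* if it is determined by the common input, the shared randomness and the averages received so far. The output must be public.

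A protocol is *linear* if each float sent by machine $i$ is a linear combination of values and partial derivatives of $f_i$. The points and coefficients must be public and the same for all machines.

**Definition 2.5 ($\epsilon$-solution).** Let $x^0$ be the starting point and $0<\epsilon\le\frac12$. A point $x$ is an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon\,(f(x^0)-f^*)$.

## 3 Reconstruction at Many Time Scales: Core Idea

The CORE operator of [1] is
$$\mathcal C_m(a)=\frac1m\sum_{k=1}^m\langle a,\xi_k\rangle\,\xi_k,$$
where the $\xi_k\sim N(0,I_d)$ are shared and drawn afresh at every call. If $a$ is an average of vectors held by the machines, then $m$ floats make $\mathcal C_m(a)$ public.

The error $\mathcal C_m(a)-a$ has mean square about $d\|a\|^2/m$. Paying for it in the Euclidean norm is what brings $d$ into accelerated bounds. The next two lemmas pay for it through function values instead.

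**Lemma 3.1.** *Let $F$ be convex and $C^2$, with $\mathrm{tr}\,\nabla^2F\le\tau$ everywhere. For fixed $u$ and $a$,*
$$\mathbb EF\big(u+\mathcal C_m(a)-a\big)\le F(u)+\frac{3\tau}{2m}\|a\|^2.$$

**Lemma 3.2.** *Fix $u$, $a$ and $\eta>0$, and let $e=\mathcal C_m(a)-a$. Let $\ell\le f$ be a random affine function with square-integrable coefficients, which may depend arbitrarily on $e$. Then*
$$\mathbb E\,\ell(u+e)\le f(u)+\frac\eta2\,\mathbb E\|\nabla\ell\|^2+\frac{3d_f(\eta)}{2\eta m}\|a\|^2.$$

**Remark 3.3.** We apply Lemma 3.2 when $a$ is a multiple of the sum of $2^j$ consecutive gradients and $\ell$ is the average of the next $2^j$ tangent planes. The right scale is $\eta\approx4^j/L$, so about $d_f(4^j/L)$ floats suffice. Long sums need larger sketches, but they are sent less often. An eigenvalue $\lambda$ then costs about $\sum_j2^{-j}\min\{1,4^j\lambda/L\}=O(\sqrt{\lambda/L})$ floats per step.

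The term $f(u)$ is paid for by pulling the iterates slightly toward $u$. The two squared norms are paid for by giving longer sums slightly smaller weights.

## 4 Tree-CORE on Convex Objectives and Linear Models

We first describe one epoch. Given $\gamma>0$, let $J\ge1$ be the least integer with $4^J\ge4\gamma L$, and let $T=2^J$. For $0\le j<J$, put $\eta_j=\gamma4^j/T^2$ and choose positive numbers $d_j\ge d_f(\eta_j)$. Define
$$q_j=\frac{Td_j}{2^j}=d_j\sqrt{\frac\gamma{\eta_j}},\qquad \Gamma=\Big(\sum_jq_j^{1/3}\Big)^3,\qquad \delta_j=\Big(\frac{q_j}\Gamma\Big)^{1/3},\qquad c_j=1+\sum_{i>j}\delta_i .$$
Then $\sum_j\delta_j=1$ and $c_{J-1}=1$. We also set $c_{-1}=2$. The sketch sizes are
$$m_j=\lceil12d_j/\delta_j^2\rceil,\qquad m=\lceil30d_0\rceil .$$

For $s\in\{1,\dots,T-1\}$, let $2^{j(s)}$ be the largest power of two dividing $s$. Define the integer intervals
$$I_s^-=[s-2^{j(s)},s),\qquad I_s^+=[s,s+2^{j(s)}).$$
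These are exactly the pairs of siblings in the dyadic tree on $[0,T)$. The set $S(t)=\{s:t\in I_s^+\}$ contains at most one $s$ of each level $j(s)$.

Write $g_t=\nabla f(x_t)$ and $G(I)=\frac1T\sum_{t\in I}g_t$. These vectors are never public. Each machine accumulates the corresponding sums of its own gradients.

> **Algorithm 1: One epoch of Tree-CORE**
>
> **Require:** a public point $y_0$ and the parameters above. Set $\alpha_0=2$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. If $t\ge1$, communicate $\hat G_t=\mathcal C_{m_{j(t)}}(G(I_t^-))$ and set $\alpha_t=\omega_{t-1}-\delta_{j(t)}$.
> 2. Set $z_t=y_0-\gamma\sum_{s\in S(t)}c_{j(s)}\hat G_s$.
> 3. Set $\omega_t=\alpha_t+\frac1T+\sum_{s\in S(t)}\delta_{j(s)}2^{-j(s)}$.
> 4. Set $x_t=\omega_t^{-1}\big(\alpha_ty_t+\frac1Tz_t+\sum_{s\in S(t)}\delta_{j(s)}2^{-j(s)}y_s\big)$.
> 5. Compute the local gradients at $x_t$, communicate $\mathcal C_m(g_t)$, and set $y_{t+1}=x_t-4\eta_0\,\mathcal C_m(g_t)$.
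>
> **Return** $y_T$.

This protocol is linear. Each machine computes one gradient per step and stores $O(J)$ vectors.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 uses at most $2T$ rounds and $36\Gamma+2T$ floats. For every minimizer $x^*$,*
$$\mathbb Ef(y_T)-f^*\le\frac23\big(f(y_0)-f^*\big)+\frac{\|y_0-x^*\|^2}{6\gamma}.$$

Tree-CORE repeats Algorithm 1, starting each epoch at the previous output. This gives our main result.

**Theorem 4.2.** *Let $f$ satisfy Assumption 2.1 and be $\mu$-strongly convex, and take $\gamma=2/\mu$. After $O(\sqrt\kappa\log\frac1\epsilon)$ rounds, Tree-CORE returns $x$ with $\mathbb Ef(x)-f^*\le\epsilon(f(x^0)-f^*)$. Its total communication is as follows.*

*(a) If $f$ is $A$-dominated and $d_j=\sum_i\frac{\eta_j\lambda_i}{1+\eta_j\lambda_i}$, it is*
$$O\Big(\chi(A)^2\,\frac{\mathrm{tr}(A^{1/2})}{\sqrt\mu}\,\log\frac1\epsilon\Big).$$

*(b) If $r_{1/2}(f)\le r$ and $d_j=\frac12r\sqrt{\eta_j}$, it is*
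$$O\Big(\frac r{\sqrt\mu}\,\log^3(2\kappa)\,\log\frac1\epsilon\Big).$$
*In (b) we take $L\le r^2$, which is always possible.*

**Remark 4.3.** Part (a) has the hypotheses on $f$ of [1, Theorem 4.2]. Part (b) needs only the three numbers $\mu,L,r$, and it allows the directions of large curvature to vary freely with $x$.

**Remark 4.4 (No strong convexity).** Suppose every point of $\{f\le f(x^0)\}$ is within distance $D$ of a minimizer, and let $0<\varepsilon\le LD^2$. Use the parameters of (b) with $\gamma=D^2/\varepsilon$. After each epoch, keep the better of $y_0$ and $y_T$, which costs one float. By Theorem 4.1, the expected gaps satisfy $\Delta_{k+1}\le\frac23\Delta_k+\varepsilon/6$, and $\Delta_0\le LD^2/2$. So expected error $\varepsilon$ costs $\tilde O(rD/\sqrt\varepsilon)$ floats, with no explicit dependence on $d$.

Next consider the linear models of [1],
$$f(x)=\frac1N\sum_{k=1}^N\sigma_k(\beta_k^\top x)+\frac\alpha2\|x\|^2,$$
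where $\sigma_k\in C^2$, $0\le\sigma_k''\le L_0$ and $\|\beta_k\|^2\le R$. Let $\Sigma=\frac1N\sum_k\beta_k\beta_k^\top$. Then $f$ is dominated by $A=\alpha I+L_0\Sigma$, and $\mathrm{tr}(A^{1/2})\le d\sqrt\alpha+\sqrt{L_0}\,\mathrm{tr}(\Sigma^{1/2})$. Theorem 4.2 and the Cauchy–Schwarz inequality give the following.

**Corollary 4.5.** *On linear models, including logistic regression, Tree-CORE needs*
$$\tilde O\big(d+\sqrt{L_0/\alpha}\;\mathrm{tr}(\Sigma^{1/2})\big)$$
*floats, where $\mathrm{tr}(\Sigma^{1/2})\le\sqrt{R\min\{N,d\}}$.*

The corresponding bound in [1] is $\tilde O(d+L_0R/\alpha)$.

## 5 A Lower Bound for Linear Protocols

Let all $f_i$ equal $f(x)=\frac12x^\top Hx-b^\top x$, where $b$ is public and $x^0=0$. Each float of a linear protocol then reveals one number $\langle M,H\rangle$ for a public matrix $M$. We allow arbitrary adaptively chosen $M$ and exact answers.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $A\succeq2\mu I$, $\kappa=\|A\|/\mu$, $\epsilon\le c\kappa^{-10}$ and $d\ge\epsilon^{-40}$. Consider a randomized algorithm that knows $A$ and $b$ and makes at most $q$ adaptive linear measurements of $H$. Suppose it returns an $\epsilon$-solution with probability at least $\frac12$ for all $b$ and all $H$ with $\mu I\preceq H\preceq A$. Then*
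$$q\ge c\,\frac{\mathrm{tr}(A^{1/2})}{\sqrt\mu}\,\log\frac1\epsilon .$$

**Remark 5.2.** In this regime, Theorem 4.2(a) is optimal among linear protocols up to a factor $O(\chi(A)^2)$. For example, let $\lceil d/\sqrt\kappa\rceil$ eigenvalues equal $\kappa\mu$ and the rest equal $2\mu$. The optimal cost is then $\Theta(d\log\frac1\epsilon)$. The bounds of [1] and [2] are larger by factors of order $\kappa^{1/2}$ and $\kappa^{1/4}$.

**Remark 5.3.** A function value is one linear measurement. Taking $A=LI$ therefore gives $\Omega(d\sqrt\kappa\log\frac1\epsilon)$ for randomized zeroth-order optimization. This answers the question of [10] in the stated regime. The exponents $10$ and $40$ are not optimized.

## 6 Conclusion

Sketching dyadic gradient sums reduces the cost of CORE from $\mathrm{tr}(A)/\mu$ to $\mathrm{tr}(A^{1/2})/\sqrt\mu$, up to logarithms, for general strongly convex objectives. This is nearly optimal for linear protocols in high dimension. We do not know whether the factor $\chi(A)^2$ is necessary. Like [1], we count floats rather than bits, and our lower bound does not cover nonlinear encoders.

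## Appendix A: Further Acceleration on Quadratics

Theorem 5.1 needs some condition on the dimension, because a few very large eigenvalues of a quadratic can be removed cheaply. We do this by deflation [21] with a random subspace, in the spirit of [22]. Let
$$\Lambda=\max_{1\le i\le d}\ i\min\{i,\sqrt{\lambda_i/\mu}\}\ \le\ \mathrm{tr}(A^{1/2})/\sqrt\mu .$$

**Theorem A.1.** *Let $f$ be quadratic with Hessian $H$, where $\mu I\preceq H\preceq A$. Given $\mu$ and $\Lambda$, a linear protocol finds an $\epsilon$-solution with probability at least $0.8$ using $O(\Lambda\log^4(2d)\log\frac1\epsilon)$ floats.*

For $\lambda_i=i^{-4}$ and $\mu=d^{-4}$, we have $\Lambda=\Theta(d^{4/3})$, whereas $\mathrm{tr}(A^{1/2})/\sqrt\mu=\Theta(d^2)$.

*Proof.* Let $k=\max\{2,\lceil\sqrt\Lambda\rceil\}$. If $2k\ge d$, communicate all $O(k^2)$ coefficients of $f$. Otherwise, draw a shared standard Gaussian matrix $S\in\mathbb R^{d\times2k}$ and communicate $S^\top HS$, using $4k^2$ floats. Define
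$$\pi(w)=w-S(S^\top HS)^{-1}S^\top\nabla f(w),\qquad F(w)=\min_uf(w+Su)=f(\pi(w)).$$
Making $\pi(w)$ public costs $2k$ floats. After that, $\nabla F(w)=\nabla f(\pi(w))$ is an average of local gradients. So Algorithm 1 can be run on $F$ with $2k$ extra floats per step.

The Hessian of $F$ is $H'=H^{1/2}(I-P)H^{1/2}\preceq H$, where $P$ is the orthogonal projector onto the range of $H^{1/2}S$. We use [20, Theorem 10.6] with target rank and oversampling both equal to $k$. It states that
$$\mathbb E\|(I-P)H^{1/2}\|\le\Big(1+\sqrt{\tfrac k{k-1}}\Big)\lambda_{k+1}(H)^{1/2}+e\sqrt{\tfrac2k}\Big(\sum_{i>k}\lambda_i(H)\Big)^{1/2}.$$
For $i>k$ we have $i^2>\Lambda$, and hence $\lambda_i\le\mu k^4/i^2$. The right side is therefore at most $7k\sqrt\mu$. By Markov's inequality, with probability at least $0.9$,
$$\|H'\|\le(70k)^2\mu\qquad\text{and hence}\qquad r_{1/2}(F)\le(70+\ln d)\,k^2\sqrt\mu .$$

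Moreover,
$$F(w)-f^*\ge\frac\mu2\|\pi(w)-x^*\|^2\ge\frac\mu2\,\mathrm{dist}(w,\arg\min F)^2 .$$
This growth condition is the only use of strong convexity in the proof of Theorem 4.2. Apply part (b) to $F$ with accuracy $\epsilon/10$. Each epoch has $O(k)$ steps and costs $O(k^2\log^4(2d))$ floats. Return $\pi$ of the last iterate. Since $F(x^0)\le f(x^0)$, Markov's inequality completes the proof. ∎

**Remark A.2 (Tightness in every dimension).** On a quadratic, an average of gradients is the gradient at the average point. So each communicated average above can be computed from $O(1)$ values of $f$. Among such protocols, $\Omega(\Lambda)$ floats are necessary when $\epsilon\le1/(16\kappa)$.

To see this, we use [10, Corollary 2.4]. It concerns quadratics on $\mathbb R^i$ with $\mu I\preceq H\preceq\lambda_iI$ and a minimizer in the unit ball. It shows that absolute error $\mu/32$ with probability $\frac23$ requires $i\min\{i,\sqrt{\lambda_i/\mu}\}/4096$ function values. Place such an instance on the top $i$ eigenvectors of $A$, with Hessian $\mu I$ on their complement, and maximize over $i$.

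## Appendix B: Deferred Proofs in Section 3

*Proof of Lemma 3.1.* Assume $a\ne0$. Put $v=a/\|a\|$, $\theta_k=\langle v,\xi_k\rangle$ and $X=\sum_k\theta_k^2$. Then $\mathcal C_m(a)=\frac Xma+\zeta$. Given the $\theta_k$, the vector $\zeta$ is centered Gaussian with covariance
$$\Sigma=\frac{X\|a\|^2}{m^2}(I-vv^\top).$$
Condition on the $\theta_k$. For any fixed $y$ and $0<s\le1$, Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E_\zeta F(y+\sqrt s\,\zeta)=\frac12\mathbb E_\zeta\,\mathrm{tr}\big(\Sigma\,\nabla^2F(y+\sqrt s\,\zeta)\big)\le\frac\tau2\|\Sigma\| .$$
Integrate over $s$ and use $\mathbb EX=m$ to obtain
$$\mathbb EF(u+\mathcal C_m(a)-a)\le\mathbb EF\big(u+(X/m-1)a\big)+\frac{\tau\|a\|^2}{2m}.$$
The function $F$ is $\tau$-smooth, and $X/m-1$ has mean zero and variance $2/m$. So the expectation on the right is at most $F(u)+\tau\|a\|^2/m$. ∎

*Proof of Lemma 3.2.* Let
$$F(w)=\min_y\Big\{f(y)+\frac{\|y-w\|^2}{2\eta}\Big\}$$
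be the Moreau envelope of $f$. It is convex, and $F\le f$. The minimizer $p(w)$ solves $p+\eta\nabla f(p)=w$, so it is $C^1$ by the inverse function theorem. Since $\nabla F(w)=\nabla f(p(w))$, we get $\nabla^2F(w)=H(I+\eta H)^{-1}$ with $H=\nabla^2f(p(w))$. Hence $\mathrm{tr}\,\nabla^2F\le d_f(\eta)/\eta$.

Replacing $f$ by its minorant $\ell$ in the definition of $F$ gives
$$\ell(w)-\frac\eta2\|\nabla\ell\|^2\le F(w)$$
for every $w$ and every realization of $\ell$. Take $w=u+e$ and apply Lemma 3.1. ∎

## Appendix C: Deferred Proofs in Section 4

*Proof of Theorem 4.1.* There are $T/2^{j+1}$ indices $s$ of level $j$. The number of floats is therefore
$$\sum_j\frac{Tm_j}{2^{j+1}}+Tm\le6\sum_j\frac{q_j}{\delta_j^2}+30q_0+2T\le36\Gamma+2T .$$
Each step uses at most two rounds. Since $\nabla f$ is Lipschitz, all random variables below have finite moments.

**Step 1: the weights.** In the recursion for $\alpha_t$ and $\omega_t$, each step adds $1/T$. Each index $s$ subtracts $\delta_{j(s)}$ at time $s$ and adds it back in equal parts during $I_s^+$. At any time, at most one index of each level is outstanding, and $\sum_j\delta_j=1$. Hence
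$$\omega_t\ge\alpha_t\ge1,\qquad\omega_{T-1}=3 .$$

**Step 2: descent.** Let $h=4\eta_0$, so that $h\le1/L$. Because $\eta_0L\le\frac14$, we have $\mathrm{tr}\,\nabla^2f\le\frac54d_0/\eta_0=5d_0/h$. Condition on the history up to $x_t$, and apply Lemma 3.1 with $u=x_t-hg_t$ and $a=-hg_t$. This gives
$$\mathbb Ef(y_{t+1})\le\mathbb E\Big[f(x_t)-\frac h2\|g_t\|^2+\frac{15d_0h}{2m}\|g_t\|^2\Big]\le\mathbb E\big[f(x_t)-\eta_0\|g_t\|^2\big].\tag{2}$$

**Step 3: convexity.** Let $\ell_t(\cdot)=f(x_t)+\langle g_t,\cdot-x_t\rangle$, which is an affine minorant of $f$. By the definition of $x_t$,
$$\omega_tf(x_t)=\alpha_t\ell_t(y_t)+\frac1T\ell_t(z_t)+\sum_{s\in S(t)}\delta_{j(s)}2^{-j(s)}\ell_t(y_s).$$
Use $\ell_t(y_t)\le f(y_t)$ and $\ell_t(z_t)\le f^*+\langle g_t,z_t-x^*\rangle$, and sum over $t$. With $G=G([0,T))$, we obtain
$$\sum_t\omega_tf(x_t)\le\sum_t\alpha_tf(y_t)+f^*+\langle G,y_0-x^*\rangle+\sum_{s=1}^{T-1}\Phi_s,\tag{3}$$
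where
$$\Phi_s=\delta_{j(s)}\bar\ell_s(y_s)-\gamma c_{j(s)}\langle G(I_s^+),\hat G_s\rangle,\qquad\bar\ell_s=2^{-j(s)}\sum_{t\in I_s^+}\ell_t .$$

**Step 4: one node of the tree.** Fix $s$, and write $j=j(s)$, $p=2^j/T$ and $G^\pm=G(I_s^\pm)$. Then $\bar\ell_s\le f$, $\nabla\bar\ell_s=G^+/p$ and $\eta_j=\gamma p^2$. Put
$$a=-\frac{\gamma c_jp}{\delta_j}G^-,\qquad e=-\frac{\gamma c_jp}{\delta_j}(\hat G_s-G^-).$$
By linearity, $e=\mathcal C_{m_j}(a)-a$ with the Gaussian vectors used for $\hat G_s$. Also,
$$\Phi_s=\delta_j\bar\ell_s(y_s+e)-\gamma c_j\langle G^+,G^-\rangle .$$
Both $y_s$ and $G^-$ are determined before these Gaussian vectors are drawn. So Lemma 3.2 applies conditionally, with $\eta=\eta_j$, and gives
$$\mathbb E\,\delta_j\bar\ell_s(y_s+e)\le\mathbb E\Big[\delta_jf(y_s)+\frac{\gamma\delta_j}2\|G^+\|^2+\frac{3\gamma c_j^2d_j}{2m_j\delta_j}\|G^-\|^2\Big].$$
The last coefficient is at most $\gamma\delta_j/2$, because $c_j\le2$ and $m_j\ge12d_j/\delta_j^2$. Using $c_{j-1}=c_j+\delta_j$, we get
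$$\mathbb E\Phi_s\le\mathbb E\Big[\delta_jf(y_s)+\frac{\gamma c_{j-1}}2\big(\|G^-\|^2+\|G^+\|^2\big)-\frac{\gamma c_j}2\|G^-+G^+\|^2\Big].\tag{4}$$

**Step 5: telescoping.** Give a dyadic interval $I$ of length $2^k$ the potential $\frac\gamma2c_{k-1}\|G(I)\|^2$. The squared norms in (4) are the potentials of two siblings minus the potential of their parent. In the sum over $s$, only the leaves and the root remain. Since $c_{-1}=2$ and $c_{J-1}=1$,
$$\sum_s\mathbb E\Phi_s\le\mathbb E\Big[\sum_s\delta_{j(s)}f(y_s)+\eta_0\sum_t\|g_t\|^2-\frac\gamma2\|G\|^2\Big].$$
Insert this in (3). The terms $\eta_0\|g_t\|^2$ are absorbed by (2), because $\omega_t\ge1$. We also have
$$\langle G,y_0-x^*\rangle-\frac\gamma2\|G\|^2\le\frac{\|y_0-x^*\|^2}{2\gamma},$$
and $\alpha_t+\delta_{j(t)}=\omega_{t-1}$ for $t\ge1$. Therefore
$$\sum_{t=0}^{T-1}\omega_t\,\mathbb Ef(y_{t+1})\le2f(y_0)+\sum_{t=1}^{T-1}\omega_{t-1}\,\mathbb Ef(y_t)+f^*+\frac{\|y_0-x^*\|^2}{2\gamma}.$$
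Cancel the common terms and use $\omega_{T-1}=3$. ∎

*Proof of Theorem 4.2.* Let $x^*$ be the minimizer nearest to $y_0$, so that $\frac\mu2\|y_0-x^*\|^2\le f(y_0)-f^*$. With $\gamma=2/\mu$, Theorem 4.1 shows that each epoch multiplies the expected gap by at most $\frac56$. So $O(\log\frac1\epsilon)$ epochs suffice, each with $T=O(\sqrt\kappa)$.

The term $2T$ in the cost is within the claimed bounds, since $\sqrt L\le\mathrm{tr}(A^{1/2})$ in (a) and $\sqrt L\le r$ in (b). It remains to bound $\Gamma$.

In (b), $q_j=r\sqrt\gamma/2$ for all $j$. Hence $\Gamma=J^3r\sqrt\gamma/2$, and $J=O(\log 2\kappa)$.

In (a), let the occupied dyadic intervals be $[\nu_k/2,\nu_k)$ for $k=1,\dots,\chi(A)$, and let the $k$-th contain $n_k$ eigenvalues. With $u_{jk}=\sqrt{\eta_j\nu_k}$,
$$q_j\le\sum_kn_k\sqrt{\gamma\nu_k}\,\min\{u_{jk},u_{jk}^{-1}\}.$$
The number $u_{jk}$ doubles when $j$ increases by one, so $\sum_j\min\{u_{jk},u_{jk}^{-1}\}^{1/3}=O(1)$. Subadditivity of the cube root and Hölder's inequality then give
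$$\Gamma\le O(1)\Big(\sum_k\big(n_k\sqrt{\gamma\nu_k}\big)^{1/3}\Big)^3\le O(\chi(A)^2)\sum_kn_k\sqrt{\gamma\nu_k}=O\big(\chi(A)^2\sqrt\gamma\,\mathrm{tr}(A^{1/2})\big).\qquad∎$$

## Appendix D: Deferred Proofs in Section 5

We first show that the observed part of a Gaussian matrix is close to $V+V^\top$ for a nilpotent contraction $V$. We then bound the resolvent of $V$. Together these rule out a small residual after few measurements.

### D.1 The observed part of a Gaussian matrix

Let $\mathcal E$ be a direct sum of spaces of symmetric matrices, called *blocks*, with the Frobenius inner product. Let $Z$ be a standard Gaussian vector in $\mathcal E$. A deterministic algorithm adaptively chooses orthonormal $\mathbf M_1,\dots,\mathbf M_Q\in\mathcal E$ and observes $\xi_i=\langle\mathbf M_i,Z\rangle$. By induction, the $\xi_i$ are independent $N(0,1)$ variables. Given the first $i$ answers, $Z-\sum_{l\le i}\xi_l\mathbf M_l$ is standard Gaussian on the orthogonal complement of $\mathbf M_1,\dots,\mathbf M_i$.

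Fix a block of $N\times N$ matrices, and let $M_i$ be the component of $\mathbf M_i$ in it. Let $W$ be $\sqrt{2/N}$ times the component of $Z$. Then $\mathbb EW^2=(1+\frac1N)I$. Define
$$\bar W=\sqrt{\frac2N}\sum_{i\le Q}\xi_iM_i,\qquad B=\frac2N\sum_{i\le Q}M_i^2 .$$
Since each $\mathbf M_i$ has norm one,
$$\sum_{\text{blocks}}N\,\mathrm{tr}\,B=2Q.\tag{5}$$

Let $U=W-\sqrt{2/N}\sum_{l\le i}\xi_lM_l$ be the unobserved part after $i$ answers. Completing the queries to an orthonormal basis of $\mathcal E$ shows that
$$\mathbb E[U^2\mid\xi_1,\dots,\xi_i]=\Big(1+\frac1N\Big)I-\frac2N\sum_{l\le i}M_l^2.\tag{6}$$
In particular, $\|B\|\le1+\frac1N$.

Given these answers, $Uu$ is centered Gaussian with covariance at most $\frac2N\|u\|^2I$. Hence $\mathrm{Var}\|Uu\|^2\le8\|u\|^4/N$. By polarization, for unit vectors $u,u'$ determined by the answers, the conditional moments satisfy
$$\mathbb E(u^\top Uu')^2\le\frac2N,\qquad\mathrm{Var}(u^\top U^2u')\le\frac8N.\tag{7}$$

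**Lemma D.1.** *Let $Q\le tN$ with $t\ge1$. Let $0<\delta<1$, and let $v$ be a fixed unit vector. Except with probability $O((t/\delta)^8N^{-1/2})$, there is a nilpotent matrix $V$ such that*
$$V^\top v=0,\qquad\|V\|\le1,\qquad\|V\|_F^2\le\mathrm{tr}\,B+1,$$
$$\|\bar W-V-V^\top\|+\|B-V^\top V\|=O(\sqrt\delta).$$

*Proof.* We may assume $N\ge1/\delta$, since otherwise the claim is vacuous. Split the queries into $R=\lceil t/\delta\rceil$ consecutive phases of at most $2\delta N$ queries each. Let $\Delta_r$ and $B_r$ be the contributions of phase $r$ to $\bar W$ and $B$. Then $\mathrm{tr}\,B_r\le4\delta$ and $\|\Delta_r\|_F^2\le\frac2N\sum_{i\text{ in phase }r}\xi_i^2$. By Chebyshev's inequality, except with probability $R/(\delta N)$,
$$\|\Delta_r\|_F^2\le8\delta\quad\text{for all }r.\tag{8}$$

**Step 1: nested subspaces.** Let $E_0=\mathrm{span}(v)$. Let $E_r$ be the span of $E_{r-1}$ and the top $\min\{R^2,N\}$ eigenvectors of $\Delta_r^2+B_r$. This space is determined by the first $r$ phases and has dimension at most $1+R^3$. Let $P_r$ be the orthogonal projector onto it. The projectors $\Pi_r=P_r-P_{r-1}$ are mutually orthogonal. Under (8) we have $\mathrm{tr}(\Delta_r^2+B_r)\le12\delta$, so
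$$\|\Delta_r(I-P_r)\|\le\frac{\sqrt{12\delta}}R,\qquad\|B_r^{1/2}(I-P_r)\|\le\frac{\sqrt{12\delta}}R.\tag{9}$$

**Step 2: concentration on the old subspace.** Let $u,u'$ belong to an orthonormal basis of $E_{r-1}$ chosen before phase $r$. Let $U_r$ be the unobserved part after phase $r$, so that $\Delta_r=U_{r-1}-U_r$. By (7), $u^\top\Delta_ru'$ has $L^2$ norm $O(N^{-1/2})$.

Let $\mathbb E_r$ denote expectation given the first $r$ phases. By (6),
$$\Delta_r^2-B_r=(U_{r-1}^2-\mathbb E_{r-1}U_{r-1}^2)-(U_r^2-\mathbb E_rU_r^2)-\Delta_rU_r-U_r\Delta_r .$$
The matrix $\Delta_r$ is determined by the first $r$ phases, and $\mathbb E\|\Delta_r\|_F^2\le4$. Applying (7) to each of the four terms shows that $u^\top(\Delta_r^2-B_r)u'$ also has $L^2$ norm $O(N^{-1/2})$.

The nuclear norm is at most the sum of the absolute entries. So the left side of (10) below has expectation $O(R^7N^{-1/2})$. By Markov's inequality, except with probability $O(R^7\delta^{-1}N^{-1/2})$,
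$$\sum_r\Big(\|P_{r-1}\Delta_rP_{r-1}\|_*+\|P_{r-1}(\Delta_r^2-B_r)P_{r-1}\|_*\Big)\le\delta.\tag{10}$$
Assume (8) and (10) from now on.

**Step 3: the triangular part.** Set $V_0=\sum_r\Pi_r\Delta_rP_{r-1}$. Its transpose maps $E_r$ into $E_{r-1}$ and annihilates $E_0$ and $E_R^\perp$. Hence $V_0$ is nilpotent and $V_0^\top v=0$. We have
$$\bar W-V_0-V_0^\top=\sum_r(\Delta_r-P_r\Delta_rP_r)+\sum_rP_{r-1}\Delta_rP_{r-1}+\sum_r\Pi_r\Delta_r\Pi_r .$$
By (9), (10) and (8), the three sums have norms at most $2\sqrt{12\delta}$, $\delta$ and $\sqrt{8\delta}$. For the last bound we use that the third sum is block diagonal.

Next, $V_0^\top V_0=\sum_rP_{r-1}\Delta_r\Pi_r\Delta_rP_{r-1}$. Taking traces and using (10) gives $\|V_0\|_F^2\le\mathrm{tr}\,B+\delta$. Substituting $\Pi_r=I-P_{r-1}-(I-P_r)$ and using (9) and (10) gives
$$\|V_0^\top V_0-B'\|\le\delta+\delta^2+\frac{12\delta}R,\qquad\text{where }B'=\sum_rP_{r-1}B_rP_{r-1}.$$
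For a unit vector $u$, the triangle inequality in $(\mathbb R^N)^R$ gives
$$\Big|\sqrt{u^\top Bu}-\sqrt{u^\top B'u}\Big|\le\Big(\sum_r\|B_r^{1/2}\Pi_ru\|^2\Big)^{1/2}+\Big(\sum_r\|B_r^{1/2}(I-P_r)u\|^2\Big)^{1/2}\le\sqrt{4\delta}+\sqrt{12\delta}.$$
Since $\|B\|\le1+\delta$, it follows that $\|V_0^\top V_0-B\|=O(\sqrt\delta)$ and $\|V_0\|\le1+O(\sqrt\delta)$. The matrix $V=V_0/\max\{1,\|V_0\|\}$ has all the required properties. ∎

### D.2 A resolvent bound

**Lemma D.2.** *Let $V$ be nilpotent with $\|V\|\le1$, and let $0<\theta\le3$. Then*
$$\|(I-e^{\pm\theta}V)^{-1}\|\le\frac{\exp\big(135\,\theta\,(1+\|V\|_F^2)\big)}{1-e^{-\theta}} .$$

*Proof.* We first derive a classical inequality of Carleman. For complex $w$, let $s_i$ be the singular values of $I-wV$. Since $\mathrm{tr}\,V=0$ and $\det(I-wV)=1$,
$$\sum_i(s_i^2-1-\ln s_i^2)=|w|^2\|V\|_F^2 .$$
Each term is nonnegative. Keeping only the smallest singular value gives
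$$\ln\|(I-wV)^{-1}\|\le\tfrac12\big(1+|w|^2\|V\|_F^2\big).$$

The inverse is a polynomial in $w$. By Hadamard's three-circles theorem, $\phi(u)=\ln\max_{|w|=e^u}\|(I-wV)^{-1}\|$ is convex. The Neumann series gives $\phi(-\theta)\le-\ln(1-e^{-\theta})$, which proves the claim for $e^{-\theta}$.

Write $\theta$ as a convex combination of $-\theta$ and $3$. The weight on $3$ is $2\theta/(3+\theta)\le2\theta/3$. Hence
$$\phi(\theta)\le-\ln(1-e^{-\theta})+\frac\theta3\big(1+e^6\|V\|_F^2\big),$$
and $e^6/3<135$. ∎

### D.3 Proof of Theorem 5.1

Scale so that $\mu=1$, and take $c$ sufficiently small throughout. We may assume $q\le d\sqrt\kappa\log\frac1\epsilon$, since otherwise we are done.

**Step 1: the instance.** For each $K=2,4,8,\dots$ with $K\le\kappa$, form a block from the eigenvectors of $A$ with eigenvalues in $[K,2K)$. Retain the block if its dimension $N$ is at least $d/(10\sqrt\kappa)$. The discarded blocks contribute at most $\frac d{10\sqrt\kappa}\sum_K\sqrt{2K}\le d/2$ to $\mathrm{tr}(A^{1/2})$. Since $\mathrm{tr}(A^{1/2})\ge d$,
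$$\sum_{\text{retained}}N\sqrt K\ge\tfrac13\,\mathrm{tr}(A^{1/2}).\tag{11}$$

On discarded blocks, set $H=I$ and $b=0$. Let $\mathcal E$ consist of the retained blocks. On each of them, fix a unit vector $v$ and set
$$H=\sigma(zI-W),\qquad b=\sigma v,\qquad\sigma=\frac{K-3/2}4,\qquad z=2+\frac5{K-3/2}.$$
If $\|W\|\le2+1/K$, then $I\preceq H\preceq KI$ on this block. By [24, Theorem II.11], $\Pr(\|W\|>2+u)\le2e^{-Nu^2/4}$. So $I\preceq H\preceq A$ with probability at least $0.9$. We can therefore fix the algorithm's random seed so that, with probability at least $0.45$, the instance is valid and the output is an $\epsilon$-solution.

**Step 2: completing the queries.** After the algorithm outputs its point, append at most $d$ measurements that reveal $Wx$ in every retained block. Here $x$ is the component of the output in that block.

All measurements are known affine functions of $Z$. Drop the redundant ones, orthonormalize the rest, and pad to exactly $Q=q+d$ queries. This is possible because, in each retained block,
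$$Q\le20\kappa\log(1/\epsilon)\,N\le N/\epsilon\le\dim\mathcal E .$$
The unobserved part now annihilates $x$ almost surely. By (6),
$$\bar Wx=Wx,\qquad Bx=(1+\tfrac1N)x.\tag{12}$$

Apply Lemma D.1 with $t=1/\epsilon$ and $\delta=\epsilon$ in every retained block. Since $d\ge\epsilon^{-40}$, the total failure probability is $O(\epsilon^4\kappa^{1/4}\log\kappa)$, which is less than $0.1$. Fix an outcome in which the instance is valid, the output is an $\epsilon$-solution, and both (12) and Lemma D.1 hold in all retained blocks.

**Step 3: one block.** We have $\|b\|^2\le\kappa^2/12$ and $f(0)-f^*\le\|b\|^2/2$. By smoothness, the gradient at the output has squared norm at most $\epsilon\kappa^3/12$. Since $\sigma\ge\frac18$ and $H\succeq I$, in each retained block
$$\|\rho\|\le3\kappa^{3/2}\sqrt\epsilon\quad\text{and}\quad\|x\|\le\kappa,\qquad\text{where }\rho=(zI-W)x-v .$$

Write $z=2\cosh\theta$ with $\theta>0$. From $5/K\le z-2\le20/K$ we get
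$$e^\theta\le12,\qquad\theta\le\sqrt{20/K},\qquad(1-e^{-\theta})^2=e^{-\theta}(z-2)\ge\frac5{12\kappa}.$$
Both values $w=e^{\pm\theta}$ satisfy $1+w^2=wz$. Expanding the product and using (12),
$$(I-wV^\top)(I-wV)x=wv+e_w,\tag{13}$$
where
$$e_w=w\rho+w(\bar W-V-V^\top)x+w^2\big(V^\top V-B+\tfrac1NI\big)x .$$
By Lemma D.1, $\|e_w\|=O(\kappa^{3/2}\sqrt\epsilon)$.

Let $y_w=(I-wV)^{-1}v$. Because $v^\top V=0$, we have $y_w^\top v=1$ and $y_w^\top(I-wV^\top)(I-wV)=v^\top$. Multiplying (13) by $y_w^\top$ therefore gives
$$v^\top x=w+y_w^\top e_w .$$
The left side is the same for both values of $w$. Subtract the two identities and apply Lemma D.2:
$$1-e^{-\theta}\le e^\theta-e^{-\theta}\le O(\kappa^{3/2}\sqrt\epsilon)\,\frac{\exp\big(135\,\theta\,(\mathrm{tr}\,B+2)\big)}{1-e^{-\theta}} .$$
So the exponential is $\Omega(\kappa^{-5/2}\epsilon^{-1/2})$. This is at least $\epsilon^{-1/4}$, because $\epsilon\le c\kappa^{-10}$. Hence
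$$\mathrm{tr}\,B+2=\Omega\big(\sqrt K\log\tfrac1\epsilon\big).$$

**Step 4: summing over blocks.** Multiply by $N$ and sum over the retained blocks. By (5) and (11),
$$2q+4d=\Omega\big(\mathrm{tr}(A^{1/2})\log\tfrac1\epsilon\big).$$
Since $\mathrm{tr}(A^{1/2})\ge d$ and $\epsilon\le c$, the term $4d$ can be absorbed into the right side. ∎

## Appendix E: A Counterexample for CORE-AGD

For $f(x)=\frac12x^\top Ax$, the method CORE-AGD of [1] starts from $x^{-1}=x^0$ and iterates
$$y^k=x^k+(1-\beta)(x^k-x^{k-1}),\qquad x^{k+1}=y^k-h\,\mathcal C_m(Ay^k).$$
Its parameters are $h=m^2/(14400\,\mathrm{tr}(A^{1/2}))^2$ and $\beta=\sqrt{h\mu}$, where $\mu=\lambda_d$. Theorem A.1 of [1] asserts that $\mathbb Ef(x^k)$ decays geometrically.

**Proposition E.1.** *For $m=1$, $A=\mathrm{diag}(1,1,1,1,1,10^{-10})$ and $x^0\ne0$, we have $\sum_k\mathbb Ef(x^k)=\infty$.*

*Proof.* Here $10^{-10}\le h\le2\cdot10^{-10}$, so $\beta\le h$. If the sum were finite, then $Y=\sum_k\mathbb E\|Ay^k\|^2$ would be finite and positive. Each coordinate $i\le5$ obeys
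$$x_i^{k+1}=a_1x_i^k-a_2x_i^{k-1}-he_i^k,\qquad a_1=(1-h)(2-\beta),\quad a_2=(1-h)(1-\beta).$$
The errors $e_i^k$ are martingale differences with conditional variance $\|Ay^k\|^2+(Ay^k)_i^2\ge\|Ay^k\|^2$.

Let $\psi_{-1}=0$, $\psi_0=1$ and $\psi_{l+1}=a_1\psi_l-a_2\psi_{l-1}$. The variance formula for a stable second-order autoregression gives
$$\sum_{l\ge0}\psi_l^2=\frac{1+a_2}{(1-a_2)(1+a_2-a_1)(1+a_2+a_1)}\ge\frac1{4h^2}.$$
Here we used $1-a_2\le2h$, $1+a_2-a_1=h$ and $a_1\le1+a_2$.

For $l\ge1$, the coefficient of $e_i^k$ in $y_i^{k+l}$ is $-h\psi_l/(1-h)$. By orthogonality of martingale differences,
$$\sum_k\mathbb E(y_i^k)^2\ge\Big(\frac14-h^2\Big)Y .$$
Summing over $i\le5$ gives $Y\ge5(\frac14-h^2)Y>Y$, a contradiction. ∎

The proof in [1] needs an eigendirection with eigenvalue $\lambda$ to be damped at a rate of order $\sqrt{h\lambda}$ per step. The actual rate is $1-\sqrt{(1-\beta)(1-h\lambda)}\le\beta+h\lambda$. This issue does not affect the CORE-GD theorem of [1].
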